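# The computational cost of scale invariance in high-dimensional outlier detection

Claude

*Autonomous unpublished manuscript*

## Summary

High-dimensional outlier detection rules often give up affine invariance but remain invariant to the units of each variable. We study the cost of this weaker requirement for $n$ observations from $N_p(\mu,\Sigma)$ with a fixed fraction of outliers, which lie at distance $\Delta\|\Sigma\|^{1/2}$ from the mean along some direction. When $n/p$ is large enough, any diverging $\Delta$ suffices for an invariant rule with unlimited computing time, and for a fast non-invariant rule that is given $\|\Sigma\|$. We prove that, for $n\le p^{2-\delta}$, invariant statistical query rules with polynomially many queries are in the worst case no better than guessing. This holds even when $\Delta$ is a positive power of $p$ and the first principal component displays the outliers. Under a hardness hypothesis for non-Gaussian component analysis, which we verify for low-degree polynomials, we also determine the threshold exponent for all invariant polynomial-time rules. The threshold is $\Delta^2=\min(\lambda,p/n^{1/2})$, where $\lambda$ bounds the eigenvalues of the correlation matrix. This result requires that the threshold exceed $\max(1,p/n)$ by a power of $p$ and be at most $p^{1/4}$; attaining its second term requires a small outlier fraction.

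*Some key words:* Filtering; Masking; Non-Gaussian component analysis; Scalar invariance; Statistical query.

## 1. Introduction

Variables in a high-dimensional dataset are often recorded in unrelated units, and it is usual to ask that the observations declared to be outliers should not depend on those units. The requirement is easily met by standardizing each variable, and is generally regarded as harmless.

Let $Y_1,\ldots,Y_n\in\mathbb R^p$ be observations, most of which come from $N_p(\mu,\Sigma)$. Classical rules estimate the Mahalanobis distance $(Y_i-\mu)^{\mathrm T}\Sigma^{-1}(Y_i-\mu)$ by a high-breakdown method such as the minimum covariance determinant (Rousseeuw, 1985). They are affine invariant, but are expensive for large $p$ and undefined for $p\ge n$. Ro et al. (2015) replaced $\Sigma$ by its diagonal and introduced the minimum diagonal product estimator. Their rule is fast and retains invariance under the scalar transformations
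$$
Y_i\mapsto DY_i+y_0,\qquad D\text{ diagonal with positive entries},\quad y_0\in\mathbb R^p. \tag{1}
$$
Filzmoser et al. (2008), Boudt et al. (2020) and Li & Jin (2022) made the same compromise. Ro et al. (2015) noted two weaknesses of their rule: it needs weak correlations, and projections are more powerful when the outliers share a direction. This raises the question whether some other fast rule with the same invariance is free of both weaknesses.

Without invariance, spectral filtering removes such outliers in polynomial time for arbitrary correlations (Diakonikolas et al., 2019; Diakonikolas & Kane, 2023). Full affine invariance is known to have a price. Chen & Cherapanamjeri (2023) established a statistical price for distributions with only two moments. For normal data, Diakonikolas et al. (2025) gave evidence that fast robust mean estimation in the Mahalanobis norm needs about $p^2$ observations. In that problem the outliers hide in a direction of very small variance, which a general linear map can magnify. The maps (1) stretch only the coordinate axes, so the argument does not apply to them. Computational gaps are also known in robust sparse estimation (Diakonikolas et al., 2017; Brennan & Bresler, 2020), but for a fixed outlier fraction they disappear once $n$ is of order $p$.

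We show that the barrier at $p^2$ observations is already present for the group (1). Theorem 2 proves this without any unproved assumption for statistical query rules. The proof constructs one factor model in which each of a very large number of latent directions becomes the dominant principal component in a suitable system of units. Standardization erases the information about which direction matters. Theorem 3 treats all polynomial-time rules, conditionally on a hardness hypothesis. In the range stated in Corollary 1 it matches the algorithms of Theorem 1. In that range, no fast invariant rule improves on the exponent attained by the better of two strategies: standardizing marginally, or whitening blocks of about $n^{1/2}$ variables.

## 2. Methods and properties

### 2·1. *Separation and invariance*

Fix $0<\varepsilon<1/2$. The observations are independent draws from
$$
Q=(1-\varepsilon)N_p(\mu,\Sigma)+\varepsilon H,
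$$
where $\Sigma$ is positive definite with correlation matrix $R$. Let $o_i=1$ if $Y_i$ comes from $H$, and $o_i=0$ otherwise. We write $\|\cdot\|$ for the Euclidean and spectral norms. Positive constants $c,C$ may depend on $\varepsilon$ and may change from line to line.

**Definition 1.** *The model $Q$ is $\Delta$-separated if, for some unit vector $v$,*
$$
H\{y:|v^{\mathrm T}(y-\mu)|\ge\Delta\|\Sigma\|^{1/2}\}\ge1-\Delta^{-2}.
$$
*The class of $\Delta$-separated models with $\|R\|\le\lambda$ is denoted by $\mathcal Q(\Delta,\lambda)$.*

Separation is measured against the largest standard deviation in any direction, so for large $\Delta$ the outliers are gross. Taking $\lambda=p$ leaves $R$ unrestricted.

A rule, possibly randomized, returns probabilities $\phi_i\in[0,1]$ of flagging the observations. Its Type I and Type II errors are
$$
\alpha=\frac{E\sum_i\phi_i(1-o_i)}{n(1-\varepsilon)},\qquad
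\beta=\frac{E\sum_i(1-\phi_i)o_i}{n\varepsilon}.
$$
Guessing gives $\alpha+\beta=1$. A rule is called invariant if (1) leaves the distribution of its output unchanged. Polynomial time refers to real arithmetic, with normal random numbers and symmetric eigendecompositions available.

### 2·2. *Algorithm*

We use a version of the filter of Diakonikolas et al. (2019). For weights $w\in[0,1]^n$ and scores $s\in\mathbb R^n$, let $\bar s_w$ be the weighted mean and put $V_w(s)=n^{-1}\sum_iw_i(s_i-\bar s_w)^2$. The inputs are a threshold $t$ and a set $\mathcal S(w)$ of score vectors.

**Algorithm 1.** Filter.

*Step 1.* Set all $w_i=1$.

*Step 2.* Find $s\in\mathcal S(w)$ maximizing $V_w(s)$. If $V_w(s)\le t$, stop and return $\phi_i=1-w_i$.

*Step 3.* Put $\tau_i=\{s_i-\operatorname{median}(s_1,\ldots,s_n)\}^2$, multiply each $w_i$ by $1-\tau_i/\max_{k:w_k>0}\tau_k$, and go to Step 2.

We apply this to the scores $(v^{\mathrm T}Y_i)_{i=1}^n$ with $v\in\mathcal V$, for four sets $\mathcal V$. Each has an associated factor $\psi$. Let $\operatorname{mad}(v)$ be the median absolute deviation of these scores, and let $\hat\sigma_j$ be its value for the $j$th coordinate vector.

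(a) *Euclidean rule.* For $n\ge p$ and known $\|\Sigma\|$, take $\mathcal V=\{v:\|v\|^2\|\Sigma\|\le1\}$ and $\psi=1$.

(b) *Projection rule.* For $n\ge C_0p$, take $\mathcal V=\{v:\operatorname{mad}(v)\le1\}$ and $\psi=1$.

(c) *Diagonal rule.* Take $\psi=\lambda+p/n$ and $\mathcal V=\{v:\psi\sum_j\hat\sigma_j^2v_j^2\le1\}$.

(d) *Block rule.* For $\varepsilon\le10^{-4}$, put $b=\lfloor n^{1/2}/\log(np)\rfloor$ and divide the variables into $\psi=\lceil p/b\rceil$ blocks of size at most $b$. Let $\mathcal V$ consist of the vectors supported on a single block $l$ with $v^{\mathrm T}\hat\Sigma_lv\le1$, where $\hat\Sigma_l$ is obtained as follows.

**Algorithm 2.** Block covariance estimation.

*Step 1.* Let $Y_{il}$ be block $l$ of $Y_i$. Put $x_{il}=(1,Y_{il}^{\mathrm T})^{\mathrm T}$ and $S_l(w)=n^{-1}\sum_iw_ix_{il}x_{il}^{\mathrm T}$.

*Step 2.* Run Algorithm 1 with threshold $800$ and scores $(x_{il}^{\mathrm T}Mx_{il})_{i=1}^n$, over all blocks $l$ and symmetric $M$ with $\|S_l(w)^{1/2}MS_l(w)^{1/2}\|_{\mathrm F}\le1$.

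*Step 3.* With the resulting weights and weighted means $\bar Y_l$, return $\hat\Sigma_l=n^{-1}\sum_iw_i(Y_{il}-\bar Y_l)(Y_{il}-\bar Y_l)^{\mathrm T}$.

If a zero scale or singular matrix is met, nothing is flagged. Ties are broken using only the centred score vectors. Rules (b), (c) and (d) are then invariant. Rules (a), (c) and (d) run in polynomial time, because each maximization consists of eigenvalue problems and each iteration sets a weight to zero.

**Theorem 1.** *There are constants $C_0,C$ such that the following holds for each of the four rules, under its stated restrictions. Let $n\to\infty$, $\log p=o(n^{1/3})$ and $t\ge C_0$. Then, uniformly over $\mathcal Q(\Delta,\lambda)$,*
$$
\alpha\le C/t+o(1),\qquad \beta\le Ct\psi/\Delta^2+o(1),
$$
*and the weighted mean satisfies $\|\bar Y_w-\mu\|^2\le Ct\psi\|\Sigma\|$ with probability tending to one.*

Thus both errors vanish if $\Delta^2/\psi\to\infty$ and $t=\Delta/\psi^{1/2}$. Rules (a) and (b) show that neither speed nor invariance alone has a cost when $n\ge C_0p$. Rule (d) achieves both with $\psi=1$ once $n\ge p^2\log^2(np)$.

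### 2·3. *A lower bound for statistical queries*

A statistical query rule (Feldman et al., 2017) sees the data through averages. It adaptively submits functions $f:\mathbb R^p\to[0,1]$. If $f$ has expectation $x$, an oracle of accuracy $n$ may return any number within
$$
\max[1/n,\{x(1-x)/n\}^{1/2}]
$$
of $x$. Computation between queries is unrestricted. The rule finally returns a function $\phi:\mathbb R^p\to[0,1]$. Now $\alpha$ and $\beta$ are the expectations of $\phi$ at a new good observation and of $1-\phi$ at a new outlier.

We call such a rule invariant if its queries and output concern the standardized observation, whose coordinates have mean zero and variance one under $Q$. Among laws with finite positive variances, the standardized law is a maximal invariant for (1), so this removes exactly the information that invariance forbids. An invariant rule may also return a location estimate, which is transformed back to the original units.

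**Theorem 2.** *Fix $0<\varepsilon<1/2$ and $0<\delta<1$. There is $c=c(\varepsilon,\delta)>0$ such that, for all large $p$ and all $2\le L\le p^c$, there is a finite family of models with the following properties.*

(i) *Each model is $\Delta$-separated along the first principal axis of $Q$, with $\Delta\ge cp^{c/\log L}$.*

(ii) *For every invariant rule making at most $p^L$ queries of accuracy $n\le p^{2-\delta}$, some model and valid oracle give $\alpha+\beta\ge1-o(1)$.*

(iii) *For every such rule returning an estimate $\hat\mu$, some model and valid oracle give $\|\hat\mu-\mu\|\ge c\Delta\|\Sigma\|^{1/2}$ with probability at least $1/2-o(1)$.*

*The $o(1)$ terms, as $p\to\infty$, are uniform in $L$, $n$ and the rule.*

For fixed $L$, outliers are therefore masked at a distance that is a power of $p$. They remain masked at a diverging distance when $\exp(p^{o(1)})$ queries are allowed.

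The models use the hidden-direction distributions of Diakonikolas et al. (2017). For a unit vector $u\in\mathbb R^d$ and a univariate law $G$, let $P(u,G)$ have law $G$ along $u$ and be independently standard normal on $u^\perp$.

Fix a three-point variable $T$ with first three moments $0,1,0$, an atom of mass $1-\varepsilon$ at some $\eta>0$, and its other two atoms at distance at least one from $\eta$. Such a variable exists. Given a small $\eta$, the moment conditions prescribe three moments for the remaining mass. These determine a two-point law, whose atoms tend to $\pm\varepsilon^{-1/2}$ as $\eta\to0$. For $B\ge2$, let $G_B$ be the law of
$$
\xi=(1-1/B)^{1/2}T+B^{-1/2}\zeta,
$$
where $\zeta$ is an independent standard normal variable. Its first three moments are also $0,1,0$. For a $p\times d$ matrix $A$, consider
$$
X=AZ+e,\qquad Z\sim P(u,G_B),\quad e\sim N_p(0,I)\text{ independently}, \tag{2}
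$$
and call $X$ an outlier when $T\ne\eta$. The good observations are exactly normal. The mixture has mean zero and covariance $AA^{\mathrm T}+I$, whatever the value of $u$.

**Proposition 1.** *Let $B\ge300$, and suppose that the submatrix $A_J$ formed by some set $J$ of rows satisfies*
$$
B/8\le\|A_Ju\|^2\le4B,\qquad \|A_J(I-uu^{\mathrm T})\|\le4. \tag{3}
$$
*Let $D$ be diagonal, with entries $1$ on $J$ and $(1+\|A\|)^{-1}$ elsewhere. Then the model for $Y=DX$ is $(B^{1/2}/50)$-separated along its first principal axis, and has $\|\Sigma\|\le23$ and $\|R\|\le1+\|A\|^2$.*

For Theorem 2 we need a single $A$, with not many more rows than columns, that satisfies (3) for very many nearly orthogonal vectors $u$. We index the vectors by polynomials over a finite field, and the rows by their possible restrictions to lines. This representation of a polynomial is borrowed from low-degree testing (Rubinfeld & Sudan, 1996).

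### 2·4. *The threshold for polynomial-time rules*

To obtain the exact exponent, we hide the same direction in a random matrix $A$. Put
$$
F_B=(1-\pi)N(0,1/2)+\pi N(0,B),\qquad \pi=1/(2B-1).
$$
This law also has first three moments $0,1,0$. Consider testing whether $p+2n$ vectors are independent $N_d(0,I)$. Under the alternative, $u$ is uniform on the unit sphere and, given $u$, the vectors are independent, the first $p$ from $P(u,F_B)$ and the others from $P(u,G_B)$.

**Hypothesis 1.** Let $d\to\infty$, with $p\ge d$ and $n+pB^2\le d^{2-\delta}$ for some fixed $\delta>0$. Then the power minus the size of every randomized polynomial-time test tends to zero.

This is a two-sample form of the usual hardness conjecture for non-Gaussian component analysis with three matched moments. See Diakonikolas et al. (2017) for that problem, Mao & Wein (2021) for a sample of the first kind, and Damian et al. (2024) for labelled samples. The hypothesis is unproved. We verify its low-degree version, in the sense of Kunisky et al. (2019).

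**Proposition 2.** *Let $E_0$ and $E_1$ denote expectation under the null and the alternative. Every polynomial $f$ in the data of degree $k\le d/(4B^2)$ satisfies*
$$
(E_1f-E_0f)^2\le\operatorname{var}_0(f)\,[\exp\{C(n+pB^2)k^2/d^2\}-1].
$$

In the range of Hypothesis 1, the last factor tends to zero for all $k\le d^{\delta/3}$.

**Theorem 3.** *Assume Hypothesis 1. Let $n=\lceil p^a\rceil$, $\lambda=p^\gamma$ and $\Delta^2=p^s$, where $a,\gamma,s>0$ are fixed and*
$$
\max(s,1-a)<\min(\gamma,\,1-a/2,\,1/4). \tag{4}
$$
*Then every invariant polynomial-time rule satisfies*
$$
\liminf_{p\to\infty}\ \sup_{\mathcal Q(\Delta,\lambda)}(\alpha+\beta)\ge1.
$$

Combining this with rules (c) and (d) of Theorem 1 gives the threshold.

**Corollary 1.** *With the same notation, put $s^*=\min(\gamma,1-a/2)$ and suppose that $\max(0,1-a)<s^*\le1/4$. If $s^*<\gamma$, suppose also that $\varepsilon\le10^{-4}$. For $s>s^*$, an invariant polynomial-time rule has $\alpha+\beta\to0$ uniformly over $\mathcal Q(\Delta,\lambda)$. For $s<s^*$, under Hypothesis 1, no such rule is asymptotically better than guessing in the worst case.*

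For unrestricted correlations and $3/2\le a<2$, the threshold is $\Delta=p^{1/2}/n^{1/4}$. For $3/4<a\le1$ and $1-a<\gamma\le1/4$, which includes cases with $p>n$, it is $\Delta=\lambda^{1/2}$.

## 3. Discussion

The models used for Theorem 3 are more strongly correlated than Ro et al. (2015) allow, since those authors require $\operatorname{tr}(R^i)=O(p)$ for $i\le4$. Under Hypothesis 1, a polynomial gap remains with this restriction. Take $n=\lceil C_0p\rceil$ and $B=p^s$ with $0<s<1/8$. Carry out the construction in §A·5 on $p_0=\lceil p/B^3\rceil$ variables, with $d=\lceil p_0/B\rceil$, and give the other variables zero loadings. Then $n+p_0B^2\le d^{2-\delta}$ for some $\delta>0$, and $n/d\to\infty$, so the proof applies. Moreover, $\operatorname{tr}(R^i)\le p+p_0(CB)^{i-1}=O(p)$.

Several limitations should be kept in mind. The lower bounds are worst-case results, and use variables on two very different scales. Statistical queries do not describe every algorithm, and low-degree bounds do not prove Hypothesis 1. For example, lattice methods defeat such bounds in essentially noiseless problems (Zadik et al., 2022), although here the noise variance is at least $1/B$. The constants in the block rule have not been tuned for practical use. Finally, we have not determined the threshold outside the range of Corollary 1, in particular when $\min(\lambda,p/n^{1/2})>p^{1/4}$.

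## Appendix

We use standard concentration inequalities; see Vershynin (2018). In particular, if a matrix $W$ has $n$ independent $N(0,\Gamma)$ rows, then
$$
\operatorname{pr}\{\|W\|>(\operatorname{tr}\Gamma)^{1/2}+2(n\|\Gamma\|)^{1/2}\}\le e^{-n/2}. \tag{A1}
$$
Also, if $S$ is the sample second-moment matrix of $n$ independent isotropic vectors in $\mathbb R^d$ with bounded sub-Gaussian norm, then for $d+x\le n$,
$$
\operatorname{pr}[\|S-I\|>C\{(d+x)/n\}^{1/2}]\le2e^{-x}. \tag{A2}
$$

### A·1. *Proof of Theorem 1*

Let $\mathcal I$ and $\mathcal O$ index the good observations and the outliers.

**Lemma A1.** *Let $|\mathcal O|\le(1/2-\kappa)n$ with $\kappa>0$. Suppose that, whenever $\sum_{\mathcal I}(1-w_i)\le|\mathcal O|$, every $s\in\mathcal S(w)$ has $\min_z n^{-1}\sum_{\mathcal I}(s_i-z)^2\le K$. Put $K'=(1+\kappa^{-1/2})^2K$. If $t\ge2K'$, then throughout Algorithm 1,*
$$
\sum_{\mathcal I}(1-w_i)\le2K'|\mathcal O|/t\le|\mathcal O|.
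$$

*Proof.* We use induction over the iterations. Let $z$ attain the minimum. At least $\kappa n$ good scores are as far from $z$ as the median is, so $\{\operatorname{median}(s)-z\}^2\le K/\kappa$. Hence $n^{-1}\sum_{\mathcal I}\tau_i\le K'$. In contrast, $n^{-1}\sum_iw_i\tau_i\ge V_w(s)>t$. At most a fraction $K'/t\le1/2$ of the weight removed in this iteration is therefore good weight. The total outlier weight removed never exceeds $|\mathcal O|$, which gives the claim. $\square$

Put $\kappa=(1/2-\varepsilon)/2$. With probability tending to one, $|\mathcal O|\le\min(2\varepsilon,1/2-\kappa)n$. We show below that, for a constant $K$ and with probability tending to one, each rule satisfies
$$
\sup_{v\in\mathcal V}\frac1n\sum_{\mathcal I}\{v^{\mathrm T}(Y_i-\mu)\}^2\le K,\qquad
\{v:\|v\|\le1\}\subset(K\psi\|\Sigma\|)^{1/2}\operatorname{conv}(\mathcal V). \tag{A3}
$$

Given (A3), Lemma A1 bounds $\alpha$ and shows that good weight at least $2\kappa n$ remains. Let $v$ be any unit vector. By convexity, (A3) and the stopping condition, its scores have $V_w\le Kt\psi\|\Sigma\|$, and $n^{-1}\sum_{\mathcal I}\{v^{\mathrm T}(Y_i-\mu)\}^2\le K^2\psi\|\Sigma\|$. The triangle inequality over the weighted good observations gives
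$$
(2\kappa)^{1/2}|v^{\mathrm T}(\bar Y_w-\mu)|\le\{(Kt)^{1/2}+K\}(\psi\|\Sigma\|)^{1/2}.
$$
This proves the bound on $\bar Y_w$. It also shows that $n^{-1}\sum_iw_i\{v^{\mathrm T}(Y_i-\mu)\}^2\le Ct\psi\|\Sigma\|$. Take $v$ from Definition 1. The outliers satisfying the inequality there retain total weight at most $Cnt\psi/\Delta^2$, and the expected number of other outliers is at most $n\varepsilon/\Delta^2$. This bounds $\beta$.

It remains to prove (A3). Regard the good observations as a subset of $n$ independent $N_p(\mu,\Sigma)$ vectors, called the complete sample.

*Rules (a)–(c).* Rule (a) follows from (A1).

Suppose that, along a direction $v$, the empirical and $Q$-probabilities of all intervals differ by at most $\kappa$. Any interval, or complement of an interval, holding at least half the data then has normal probability at least $\kappa$. The median is therefore within $C$ standard deviations of $v^{\mathrm T}\mu$, and
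$$
c(v^{\mathrm T}\Sigma v)^{1/2}\le\operatorname{mad}(v)\le C(v^{\mathrm T}\Sigma v)^{1/2}.
$$
With probability tending to one this holds for all $v$ if $n\ge C_0p$, by the Vapnik–Chervonenkis inequality. It holds for all coordinate vectors if $\log p=o(n)$, by the Dvoretzky–Kiefer–Wolfowitz inequality. For rule (b), apply (A1) to the whitened complete sample. For rule (c), apply it with $\Gamma=R$ and use $\max_j\Sigma_{jj}\le\|\Sigma\|$. In both cases (A3) follows.

*Rule (d).* The argument adapts the fourth-moment filter of Diakonikolas et al. (2019). Algorithm 2 is affine equivariant within each block, so we first suppose that each block of the complete sample is standard normal.

Fix a block and let $x_i$ denote the augmented vectors of the complete sample. With probability tending to one, simultaneously over blocks and symmetric $M$,
$$
\tfrac34I\preceq\frac1n\sum_ix_ix_i^{\mathrm T}\preceq2I,\qquad
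\frac1n\sum_i(x_i^{\mathrm T}Mx_i-\operatorname{tr}M)^2\le11\|M\|_{\mathrm F}^2. \tag{A4}
$$
The first assertion follows from (A2). For the second, $z_i=\operatorname{vec}(x_ix_i^{\mathrm T}-I)$ has $E(z_iz_i^{\mathrm T})\preceq2I$. With probability tending to one, all $\|z_i\|^2$ in all blocks are at most $\Lambda=C\{b+\log(np)\}^2$.

The matrix Chernoff inequality (Tropp, 2012) concerns independent positive semidefinite matrices of order $k$ with norms at most $\Lambda$. It states that their sum has norm above $x$ with probability at most $k2^{-x/\Lambda}$, provided that $x$ is at least $2e$ times the norm of the expected sum. Apply it to $z_iz_i^{\mathrm T}1(\|z_i\|^2\le\Lambda)$ with $x=11n$. Since $\Lambda\log(np)=o(n)$, a union bound proves (A4).

By (A4), $n^{-1}\sum_i(v^{\mathrm T}x_i)^4\le19$ for unit $v$. Suppose that $\sum_{\mathcal I}(1-w_i)\le|\mathcal O|$. Then weight at most $4\varepsilon n$ is missing from the complete sample, and the Cauchy–Schwarz inequality gives
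$$
S_l(w)\succeq\{3/4-(76\varepsilon)^{1/2}\}I\succeq I/2.
$$
Every admissible $M$ thus has $\|M\|_{\mathrm F}\le2$. Lemma A1 applies with $K=44$ and $\kappa=1/4$, for which $2K'=792$. In particular, $S_l(w)\succeq I/2$ at termination.

At termination, take $v$ with $v^{\mathrm T}S_l(w)v=1$ and put $s_i=(v^{\mathrm T}x_{il})^2$. These scores are admissible and $\sum_iw_i\ge n/2$, so $n^{-1}\sum_iw_is_i^2\le802$. Consequently
$$
n^{-1}\sum_{\mathcal O}w_is_i\le(1604\varepsilon)^{1/2}\le1/2.
$$
The good observations supply the rest, so $1/2\le2\|v\|^2$ by (A4). Thus $S_l(w)\preceq4I$.

Taking Schur complements and returning to the original coordinates gives $\Sigma_l/2\preceq\hat\Sigma_l\preceq4\Sigma_l$, where $\Sigma_l$ is the $l$th diagonal block of $\Sigma$. The first part of (A3) now follows from (A4). For the second, split a unit vector into blocks $v_l$ and note that
$$
\sum_l(v_l^{\mathrm T}\hat\Sigma_lv_l)^{1/2}\le2\|\Sigma\|^{1/2}\sum_l\|v_l\|\le2(\psi\|\Sigma\|)^{1/2}.\qquad\square
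$$

### A·2. *Proof of Proposition 1*

Put $x=DAu$, so that $B/8\le\|x\|^2\le4B+1$. We have $Y=\xi x+W$, where $W$ is centred normal and independent of $(T,\zeta)$. Its covariance $\Gamma$ is positive definite, and $\|\Gamma\|\le16+1+1=18$. The good observations have
$$
\mu=(1-1/B)^{1/2}\eta x,\qquad \Sigma=xx^{\mathrm T}/B+\Gamma, \tag{A5}
$$
so $\|\Sigma\|\le23$.

The covariance of $Q$ is $xx^{\mathrm T}+\Gamma$. Its leading unit eigenvector $v$ therefore satisfies $(v^{\mathrm T}x)^2\ge\|x\|^2-18\ge B/16$. For an outlier, $v^{\mathrm T}(Y-\mu)$ is the sum of $(1-1/B)^{1/2}(T-\eta)v^{\mathrm T}x$ and a centred normal variable of variance at most $23$. The first term has magnitude at least $B^{1/2}/5$. By Chebyshev's inequality, the sum has magnitude at least $B^{1/2}/10$ with probability at least $1-2300/B$. This gives separation with $\Delta=B^{1/2}/50$.

Finally, the covariance of the good values of $X$ lies between $I$ and $AA^{\mathrm T}+I$, which bounds $\|R\|$. $\square$

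### A·3. *Proof of Theorem 2*

**Lemma A2.** *Let $q$ be an odd prime and let $m,r$ be positive integers. There are a real matrix $A$ with $3mq^{m+r+3}$ rows and $2q^m$ columns, and a family $\mathcal U$ of $q^{m2^r}$ unit vectors, with the following properties. Different members of $\mathcal U$ satisfy $|u^{\mathrm T}u'|\le\rho=2q^{r-m/2}$. For each $u\in\mathcal U$, some set $J$ of rows satisfies*
$$
\|A_Ju\|^2=q,\qquad \|A_J(I-uu^{\mathrm T})\|^2\le2.
$$

*Proof.* Let $\mathbb F$ be the field with $q^m$ elements, let $\operatorname{Tr}$ be its trace to $\mathbb F_q$, and put $\omega=\exp(2\pi\mathrm i/q)$. Identify $\mathbb C^{\mathbb F}$ with $\mathbb R^{2q^m}$. For $S\subset\{1,\ldots,r\}$ put $e_S=1+\sum_{k\in S}q^k$. These $2^r$ integers are distinct, prime to $q$ and less than $2q^r$. To each polynomial $g(x)=\sum_Sc_Sx^{e_S}$ with $c_S\in\mathbb F$, associate
$$
u_g(x)=q^{-m/2}\omega^{\operatorname{Tr}g(x)}\qquad(x\in\mathbb F).
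$$
Weil's bound states that $|\sum_x\omega^{\operatorname{Tr}g(x)}|\le(\deg g-1)q^{m/2}$ if $\deg g$ is positive and prime to $q$ (Lidl & Niederreiter, 1997, Theorem 5.38). Applied to differences of our polynomials, it gives the bound on inner products.

Put $h=3mq^2$. There are nonzero $y_1,\ldots,y_h\in\mathbb F$ such that
$$
|\{k:\operatorname{Tr}(zy_k)=0\}|\le2h/q\quad\text{for every }z\ne0. \tag{A6}
$$
Indeed, for independent uniform choices each equality has probability at most $1/q$. Chernoff's inequality and a union bound show that (A6) fails with probability at most $q^me^{-h/(3q)}<1$.

For each $k$, partition $\mathbb F$ into $q^{m-1}$ lines $\{x_0+\theta y_k:\theta\in\mathbb F_q\}$, and fix a base point on each. Give $A$ one row for every $k$, every such line and every polynomial $f$ over $\mathbb F_q$ of degree at most $r+1$. The row equals $h^{-1/2}\omega^{f(\theta)}$ at $x_0+\theta y_k$ and vanishes off the line. There are $hq^{m-1}q^{r+2}$ rows, as claimed.

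For $\theta\in\mathbb F_q$ we have $(x_0+\theta y)^{q^j}=x_0^{q^j}+\theta y^{q^j}$. Hence $\operatorname{Tr}g(x_0+\theta y_k)$ is a polynomial in $\theta$ of degree at most $r+1$. Given $g$, let $J$ select the corresponding row for each $k$ and each line.

Let $U:\mathbb R^{\mathbb F}\to\mathbb C^{\mathbb F}$ be the isometry given by multiplication by $\omega^{\operatorname{Tr}g}$. Let $\Pi_k$ be the orthogonal projection that averages along the lines of direction $y_k$. The selected rows are the images under $U$ of $h^{-1/2}$ times the indicators of the lines, so
$$
A_J^{\mathrm T}A_J=U\Bigl(\frac qh\sum_{k=1}^h\Pi_k\Bigr)U^{\mathrm T}.
$$
The character $x\mapsto\omega^{\operatorname{Tr}(zx)}$ is an eigenfunction of $\Pi_k$, with eigenvalue $1\{\operatorname{Tr}(zy_k)=0\}$. The operator in parentheses therefore has eigenvalue $q$ on constants, and its other eigenvalues are at most $2$ by (A6). Since $U$ maps the constant unit vector to $u_g$, the result follows. $\square$

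*Choice of parameters.* Put $\nu=\lceil16/\delta\rceil$, $r=\lceil\log_2L\rceil+3$, $m=\nu r$ and $z=p^{1/\{(\nu+3)r\}}$. If $c$ is small, $L\le p^c$ ensures that $z\ge\max(2^\nu,6\nu,600)$. Choose a prime $q\in(z/2,z]$, so that $q\ge z^{1-1/\nu}$. Then $x=q^r$ satisfies
$$
x^{\nu+3}\le p\le x^{\nu+5},\qquad \rho=2x^{1-\nu/2},\qquad |\mathcal U|=x^{\nu2^r}\ge p^{4L}. \tag{A7}
$$
Since $3m\le q^{2r-3}$, the matrix of Lemma A2 has at most $p$ rows. Add zero rows to make exactly $p$.

For each $u\in\mathcal U\cup(-\mathcal U)$, take the model of Proposition 1 with $B=q$, using the same $D$ for $u$ and $-u$. It is separated with $\Delta=q^{1/2}/50$. Part (i) follows because $q\ge p^{1/\{(\nu+5)r\}}$ and $r\le5\log_2L$.

The standardized observation is obtained from $X$ in (2) by a diagonal map that does not depend on $u$. After integrating over $e$, every query and output function is therefore a $[0,1]$-valued function of $Z$, by a correspondence that does not depend on $u$.

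*A correlation bound.* The rest follows the method of Feldman et al. (2017) and Diakonikolas et al. (2017). Let $h_l$ be the orthonormal Hermite polynomials, and write $\hat G_l=\int h_l\,\mathrm dG$. Under the standard normal law,
$$
E_0\{h_l(u^{\mathrm T}Z)h_{l'}(u'^{\mathrm T}Z)\}=1(l=l')(u^{\mathrm T}u')^l. \tag{A8}
$$
Suppose that $G$ matches the first $k-1$ standard normal moments and has chi-squared divergence $\sum_{l\ge1}\hat G_l^2\le\chi$ from $N(0,1)$. By (A8), the centred likelihood ratios of $P(u,G)$, for $u\in\mathcal U$, have squared norms at most $\chi$ and pairwise inner products at most $\chi\rho^k$ in magnitude. Applying the Cauchy–Schwarz inequality to a signed sum of them gives, for nonempty $\mathcal A\subset\mathcal U$,
$$
\frac1{|\mathcal A|}\sum_{u\in\mathcal A}|E_{P(u,G)}f-E_0f|
\le\{\chi(|\mathcal A|^{-1}+\rho^k)\operatorname{var}_0(f)\}^{1/2}. \tag{A9}
$$
The same holds for $-\mathcal U$.

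The divergence of $N(\theta,\sigma^2)$, for $\sigma^2\le1$, is $\{\sigma^2(2-\sigma^2)\}^{-1/2}\exp\{\theta^2/(2-\sigma^2)\}-1$. By convexity we may take $\chi=Cq^{1/2}\le Cx$ for $G_q$ and for its good and outlying components. By (A7),
$$
n\chi\rho^4\le Cx^{15-\delta\nu}\to0,\qquad \chi(\rho+|\mathcal U|^{-1})\to0.
$$

*The oracle.* Let the oracle return $y_0=E_0f$ whenever this is valid, and the true expectation $y$ otherwise. If $y_0$ is invalid, then
$$
\operatorname{var}_0(f)\le y_0(1-y_0)\le y(1-y)+|y-y_0|<2n(y-y_0)^2.
$$
Apply (A9) with $k=4$ to the set of $u$ for which this happens. Once $4n\chi\rho^4\le1$, that set has at most $4n\chi$ members in each of $\mathcal U$ and $-\mathcal U$.

Fix the randomness of the rule, and consider the run in which every answer is $E_0f$. This is the actual run for all but a fraction $4n\chi p^L/|\mathcal U|=o(1)$ of the models. Let $\phi$ be its output. Apply (A9) with $k=1$ to the two components of $G_q$. On average over the models, $\phi$ has expectation $E_0\phi+o(1)$ under both components, so its two errors sum to $1+o(1)$. Averaging over the randomness proves (ii).

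If this run occurs for both $u$ and $-u$, it gives the same estimate in both models. By (A5), their means are at distance at least $\eta q^{1/2}$. The error is thus at least $\eta q^{1/2}/2$ in one of them. Since $\|\Sigma\|\le23$, averaging proves (iii). $\square$

### A·4. *Proof of Proposition 2*

Write $F=F_B$ and $G=G_B$. Given $u$, form the product over all data vectors $z$ of the formal series $\sum_l\hat F_lh_l(u^{\mathrm T}z)$ or $\sum_l\hat G_lh_l(u^{\mathrm T}z)$, as appropriate. Let $\ell_u$ retain the terms whose Hermite degrees total at most $k$. Expanding $f$ in Hermite polynomials, in coordinates with first axis $u$, shows that $E_1(f\mid u)=E_0(f\ell_u)$. With $\ell=E_u\ell_u$, it follows that
$$
(E_1f-E_0f)^2\le\operatorname{var}_0(f)(E_0\ell^2-1).
$$

Let $u'$ be an independent copy of $u$. By (A8), $E_0\ell^2$ is the expectation, at $x=u^{\mathrm T}u'$, of the terms of degree at most $k$ in
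$$
\Psi(x)=\Bigl(1+\sum_{l\ge4}\hat F_l^2x^l\Bigr)^p\Bigl(1+\sum_{l\ge4}\hat G_l^2x^l\Bigr)^{2n}.
$$
The coefficients are nonnegative, and $0\le E(u^{\mathrm T}u')^l\le(k/d)^{l/2}$ for $l\le k$. Hence $E_0\ell^2\le\Psi\{(k/d)^{1/2}\}$.

The $l$th Hermite coefficient of $N(0,\sigma^2)$ has magnitude at most $|\sigma^2-1|^{l/2}$, so $|\hat F_l|\le2B^{l/2-1}$ for $l\ge4$. Also $\hat G_l=(1-1/B)^{l/2}Eh_l(T)$ is bounded, by Cramér's inequality $|h_l(x)|\le2e^{x^2/4}$. For $0\le x\le1/(2B)$, summing the geometric series gives $\log\Psi(x)\le C(pB^2+n)x^4$. $\square$

### A·5. *Proof of Theorem 3*

Choose $s'$ strictly between the two sides of (4), and put $B=p^{s'}$ and $d=\lceil p/B\rceil$. These parameters are in the range of Hypothesis 1, and $n/d\to\infty$. Suppose that, along a subsequence, an invariant polynomial-time rule has $\alpha+\beta\le1-c_1$ throughout $\mathcal Q(\Delta,\lambda)$, with $c_1>0$. We construct a test that contradicts the hypothesis.

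*The test.* Let the rows of $A$ be the first $p$ data vectors divided by $d^{1/2}$. Call the others $Z_1,\ldots,Z_{2n}$. Apply the rule to $X_i=AZ_i+e_i$ $(i=1,\ldots,n)$, with independent $N_p(0,I)$ vectors $e_i$. From its output, compute
$$
g=\frac1n\sum_{i=1}^n\phi_iZ_i,\qquad M=\frac1n\sum_{i=1}^n\phi_i(Z_iZ_i^{\mathrm T}-I).
$$
The candidate directions are an orthonormal eigenbasis of $M$, together with $g/\|g\|$ if $g\ne0$. Project $Z_{n+1},\ldots,Z_{2n}$ on each candidate. Reject if any of the resulting empirical distributions has Kolmogorov distance above $n^{-1/4}$ from $N(0,1)$. The size is at most $2(d+1)\exp(-2n^{1/2})\to0$. From now on we work under the alternative.

*The rule finds outliers.* Let $J$ index the rows whose component along $u$ was drawn from $N(0,B)$. With probability tending to one, $d/4\le|J|\le2d$. Given $J$, the variable $d\|A_Ju\|^2/B$ is chi-squared on $|J|$ degrees of freedom, and the rows of $d^{1/2}A$ are standard normal on $u^\perp$. By chi-squared concentration and (A1), both (3) and $\|A\|^2\le CB$ hold with probability tending to one.

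On this event, Proposition 1 shows that, given $(u,A,J)$, the vectors $DX_i$ are a sample from a model in $\mathcal Q(\Delta,\lambda)$ for large $p$. The test does not know $D$, but by invariance the rule behaves on the $X_i$ as it does on the $DX_i$. Therefore
$$
E\Bigl\{\frac1n\sum_i\phi_i(o_i-\varepsilon)\Bigm|u,A,J\Bigr\}
=\varepsilon(1-\varepsilon)(1-\alpha-\beta)\ge\varepsilon(1-\varepsilon)c_1.
$$
The average inside the expectation is at most one. It thus exceeds a positive constant with probability bounded away from zero.

Since $T$ takes three values and $o_i-\varepsilon$ is a centred function of $T_i$, it is a fixed linear combination of $T_i$ and $T_i^2-1$. As $B\to\infty$, replacing $T_i$ by $u^{\mathrm T}Z_i$ changes the corresponding averages by $o_{\mathrm p}(1)$, uniformly in $\phi\in[0,1]^n$. Hence, for some $c_2>0$ and with probability bounded away from zero,
$$
\max(|u^{\mathrm T}g|,\,|u^{\mathrm T}Mu|)\ge c_2. \tag{A10}
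$$

*Some candidate is correlated with $u$.* By (A2), with probability tending to one, $S=n^{-1}\sum_{i\le n}Z_iZ_i^{\mathrm T}$ has norm at most $2$. Then $\|g\|^2\le2$ and $\|M\|\le3$.

We next bound the number of large eigenvalues of $M$. Fix an integer $k$ and let $\Pi$ range over orthogonal projections of rank $k$. The variable $\|\Pi Z_i\|^2$ has mean $k$ and variance $2k+\|\Pi u\|^4(E\xi^4-3)\le2k+C$. Its sub-exponential norm is bounded in terms of $k$ and $\varepsilon$.

The projections have a $1/2$-net in nuclear norm of size $\exp(C_kd)$. Moving to the net changes $n^{-1}\sum_i|\,\|\Pi Z_i\|^2-k|$ by at most $\|S\|/2\le1$. By Bernstein's inequality, at a given point of the net this average exceeds its mean by one with probability at most $\exp(-c_kn)$. As $n/d\to\infty$, with probability tending to one,
$$
\sup_\Pi|\operatorname{tr}(\Pi M)|\le\sup_\Pi\frac1n\sum_i\bigl|\|\Pi Z_i\|^2-k\bigr|\le(2k+C)^{1/2}+2.
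$$
Choose $k$ so that the right-hand side is less than $kc_2/2$. Then fewer than $2k$ eigenvalues of $M$ have magnitude at least $c_2/2$.

If $|u^{\mathrm T}Mu|\ge c_2$, the corresponding eigenvectors carry at least $c_2/6$ of the squared length of $u$. If instead $|u^{\mathrm T}g|\ge c_2$, then $|u^{\mathrm T}g|/\|g\|\ge c_2/2$. In either case, (A10) yields a candidate $v$ with $|u^{\mathrm T}v|\ge c_3$ for a constant $c_3>0$.

*The test rejects.* Given $u$ and the candidates, the held-out projections on $v$ are independent copies of $\theta T+(1-\theta^2)^{1/2}\zeta$, where $\theta=(1-1/B)^{1/2}u^{\mathrm T}v$. For $\theta\ne0$ this law is not standard normal, since otherwise its characteristic function would show that $T$ is normal. By compactness, its Kolmogorov distance from $N(0,1)$ is bounded away from zero over $c_3/2\le|\theta|\le1$. The test therefore rejects with conditional probability tending to one.

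Its power is thus bounded away from zero along the subsequence, while its size tends to zero. This contradicts Hypothesis 1. $\square$

## References

Boudt, K., Rousseeuw, P. J., Vanduffel, S. & Verdonck, T. (2020). The minimum regularized covariance determinant estimator. *Statist. Comp.* **30**, 113–28.

Brennan, M. & Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. In *Proc. 33rd Conf. Learning Theory*.

Chen, Z. & Cherapanamjeri, Y. (2023). Statistical barriers to affine-equivariant estimation. arXiv:2310.10758.

Damian, A., Pillaud-Vivien, L., Lee, J. D. & Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. In *Proc. 37th Conf. Learning Theory*.

Diakonikolas, I., Hopkins, S. B., Pensia, A. & Tiegel, S. (2025). SoS certificates for sparse singular values and their applications: Robust statistics, subspace distortion, and more. In *Proc. 57th ACM Symp. Theory of Computing*.

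Diakonikolas, I., Kamath, G., Kane, D. M., Li, J., Moitra, A. & Stewart, A. (2019). Robust estimators in high dimensions without the computational intractability. *SIAM J. Comp.* **48**, 742–864.

Diakonikolas, I. & Kane, D. M. (2023). *Algorithmic High-Dimensional Robust Statistics*. Cambridge: Cambridge University Press.

Diakonikolas, I., Kane, D. M. & Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *Proc. 58th IEEE Symp. Foundations of Computer Science*.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. S. & Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. Assoc. Comp. Mach.* **64**, article 8.

Filzmoser, P., Maronna, R. & Werner, M. (2008). Outlier identification in high dimensions. *Comp. Statist. Data Anal.* **52**, 1694–711.

Kunisky, D., Wein, A. S. & Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.

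Li, C. & Jin, B. (2022). Outlier detection via a block diagonal product estimator. *J. Syst. Sci. Complex.* **35**, 1929–43.

Lidl, R. & Niederreiter, H. (1997). *Finite Fields*, 2nd ed. Cambridge: Cambridge University Press.

Mao, C. & Wein, A. S. (2021). Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

Ro, K., Zou, C., Wang, Z. & Yin, G. (2015). Outlier detection for high-dimensional data. *Biometrika* **102**, 589–99.

Rousseeuw, P. J. (1985). Multivariate estimation with high breakdown point. In *Mathematical Statistics and Applications*, vol. B, pp. 283–97. Dordrecht: Reidel.

Rubinfeld, R. & Sudan, M. (1996). Robust characterizations of polynomials with applications to program testing. *SIAM J. Comp.* **25**, 252–71.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comp. Math.* **12**, 389–434.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge: Cambridge University Press.

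Zadik, I., Song, M. J., Wein, A. S. & Bruna, J. (2022). Lattice-based methods surpass sum-of-squares in clustering. In *Proc. 35th Conf. Learning Theory*.
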